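# The Price of Linearity: Anti-Concentration and Width Bounds for Linear SDE Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear stochastic differential equations can be simulated in parallel over time, and recent generative models stack them through nonlinear gates to regain expressivity. We ask which laws can be generated without the gates. Our main result is an anti-concentration inequality for affine readouts of a $d$-dimensional linear SDE with deterministic coefficients and a deterministic or Gaussian start. Its constant depends on $d$ alone: the size and time dependence of the coefficients, the horizon and the number of Brownian motions play no role. It follows that the terminal laws of any fixed width are nowhere dense in the Wasserstein space. A fair coin, which a gated stack of width two approximates arbitrarily well, stays at $2$-Wasserstein distance at least $c/(d\sqrt{\log d})$ from all of them. Conversely, width $O(p^3\delta^{-2})$ suffices to approximate any law on $[0,1]^p$ within $\delta$, using time-dependent coefficients. The worst-case width is therefore polynomial in the accuracy. For scalar laws and polynomially conditioned layers we determine the rate, $d^{-1/2}$, up to a logarithm.

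## 1 Introduction

In many calibration problems only the law of a model is constrained. Option quotes, for example, prescribe expectations of payoffs and say nothing about how the asset depends on the driving noise. The modeller can spend this freedom on dynamics that are cheap to simulate. Linear SDEs are a natural choice, because their one-step maps compose by an associative scan.

Piatti, Iannucci and Cass (2026) build their SLiSDE model on this idea. They connect linear stochastic layers by nonlinear gates and prove that the resulting terminal laws are dense in $\mathcal P_2(\mathbb R^p)$. Their result leaves open what the gates contribute. A single layer

$$
dZ_t=(A_tZ_t+b_t)\,dt+\sum_{j=1}^m(C^j_tZ_t+\sigma^j_t)\,dW^j_t,\qquad Y=\Pi Z_T+y_0, \tag{1}
$$

already has infinitely many parameters at a fixed width $d$, since its coefficients are functions of time. Its output is a highly nonlinear function of $W$. Counting parameters therefore cannot exclude that some fixed width is universal. Compactness does not help either, because approximating sequences may have exploding coefficients.

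We show that no fixed width is universal, and that the obstruction is polynomial in $d$. If the output of a linear SDE puts mass both near a point and away from it, then it must also put mass at intermediate distances. The amount is controlled by the dimension.

### Related work.

Universality of linear controlled differential equations at unbounded width was studied by Muca Cirone et al. (2024) and Walker et al. (2025). Berndt et al. (2026) treat the generative setting, and Ceylan and Prömel (2026) treat linear functionals of Brownian signatures. Such functionals are calibrated to market data by Cuchiero, Gazzani and Svaluto-Ferro (2023).

The lower bounds of Heo et al. (2026) and Zubić et al. (2026) concern a prescribed input–output map, under algebraic restrictions on the transitions or finite precision. Berndt et al. (2026) also prove width bounds for diagonal models. A lower bound in law must rule out every function of the noise that has the target distribution. We know of no earlier bound of this kind for Eq. (1) with unrestricted coefficients.

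The closest inequalities are those of Carbery and Wright (2001) for polynomials of log-concave vectors and of Nazarov (1993) for exponential sums. Their constants involve the degree or the number of terms, and both are generally infinite for Eq. (1). Regularity estimates for random matrix products (Guivarc'h, 1990) have constants that depend on the step distribution.

Our proof borrows two standard tools. One is the exchange argument for subsets of maximal volume (Avron and Boutsidis, 2013; Bhaskara, Mahabadi and Vakilian, 2023). The other is the determinant count used for online ridge leverage scores (Cohen, Musco and Pachocki, 2016). Particles that share part of their noise are familiar from the theory of stochastic flows (Le Jan and Raimond, 2004). The new ingredient is a rule for sharing noise whose cost does not grow with the horizon or the coefficients.

### Contributions.

- **Anti-concentration.** We prove an inequality for all layers of the form (1), with a constant depending only on the width (Theorem 4.1).
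- **Non-universality.** At fixed width, a limit of terminal laws has no atom unless it is a point mass, and its support is connected whenever it is compact. Isolated atoms force a polynomial error (Theorem 4.2).
- **Upper bounds.** Polynomial width suffices for every law on $[0,1]^p$ (Theorem 4.3). For scalar laws, the exponent is optimal among polynomially conditioned layers (Theorem 4.4).
- **Separation in functional calibration.** Four option quotes can be fitted arbitrarily well by a gated stack of width two, but only to accuracy $c/(d^2\log d)$ by a linear layer (Corollary 4.5).

## 2 Mathematical Background

### 2.1 Linear layers and their flows

A *linear layer of width $d$* is a model of the form (1) with $Z_t\in\mathbb R^d$ and $Y\in\mathbb R^p$. Its coefficients are deterministic, bounded and measurable in $t$. The initial state is deterministic, or Gaussian and independent of $W$. We write $\mathfrak L_{d,p}$ for the set of laws of $Y$, over all such layers and all $m$ and $T$, and

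$$
e_d(\mu)=\inf_{\nu\in\mathfrak L_{d,p}}W_2(\mu,\nu).
$$

A Gaussian initial state can be produced by additive noise on a preliminary time interval. The affine terms can be absorbed by appending a constant coordinate. Hence, with $D=d+1$, for each $a\in\mathbb R^p$ we may write

$$
Y-a=U\Phi_Tz. \tag{2}
$$

Here $z\in\mathbb R^D$ and $U\in\mathbb R^{p\times D}$ are deterministic, and $\Phi$ is the fundamental matrix of a homogeneous linear SDE. The process $\Phi$ is continuous and invertible, and its increments $\Phi_t\Phi_s^{-1}$ over disjoint intervals are independent. The main inequality uses no other property.

**Remark 2.1 (Models covered).** Stratonovich equations reduce to Eq. (1), so Brownian-driven linear CDEs and truncated signature models with affine readouts are included. By Itô's formula, the monomials of degree at most $k$ in $Z$ solve a linear SDE. A polynomial readout of degree $k$ is therefore an affine readout of width at most $\binom{d+k}{d}$.

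**Remark 2.2 (Discretised layers).** Every singular matrix is a limit of matrices with positive determinant, and those are flows of piecewise constant drifts. Thus a layer can apply a singular linear map with arbitrary accuracy. An Euler–Maruyama step is obtained by applying $(Z,Z')\mapsto(Z,Z)$ and then evolving $Z$ with the coefficients evaluated at the constant copy $Z'$. The Euler–Maruyama laws of width $d$, on any grid, therefore lie in the closure of $\mathfrak L_{2d,p}$.

### 2.2 Functional calibration

A calibration problem prescribes values $c_\varphi$ for the expectations $\mathbb E\varphi(Y)$ of finitely many payoffs. Our test case is the fair coin $\mu_\star=\frac12\delta_0+\frac12\delta_1$, observed through one put and three calls:

$$
\mathbb E(-Y)_+=0,\qquad \mathbb E\,Y_+=\tfrac12,\qquad \mathbb E(Y-\tfrac12)_+=\tfrac14,\qquad \mathbb E(Y-1)_+=0. \tag{3}
$$

## 3 The Freezing Coupling

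The lower bounds come from running several copies of a layer together.

### 3.1 Frozen and free copies

Fix the grid $t_k=kT/N$. Let $G^i_k$, for $0\le i\le n$ and $0\le k<N$, be independent matrices, with $G^i_k$ distributed as $\Phi_{t_{k+1}}\Phi_{t_k}^{-1}$. All $n$ copies start at $z$. Before step $k$ we choose a set $J_k\subset\{1,\dots,n\}$ using only the earlier matrices, and set

$$
Z^i_{k+1}=\begin{cases}G^0_kZ^i_k,& i\in J_k,\\ G^i_kZ^i_k,& i\notin J_k.\end{cases}
$$

We view the copies in the frame of the common flow $\Psi_k=G^0_{k-1}\cdots G^0_0$, through the points

$$
x_i(k)=\Psi_k^{-1}Z^i_k .
$$

A copy in $J_k$ is *frozen*: its point does not move at step $k$. The other points move by small steps. At the end, all outputs are given by one random linear map,

$$
Y_i-a=Vx_i(N),\qquad V=U\Psi_N. \tag{4}
$$

If only a small fraction of the copies is frozen at each step, the outputs are weakly correlated.

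### 3.2 Chained configurations

The map $V$ is not known when the sets $J_k$ are chosen. We therefore maintain a property that constrains every linear map.

Fix $\varepsilon>0$ and $\eta\in(0,1]$. For points $x_1,\dots,x_n\in\mathbb R^D$ and an index set $S$, put $Q_S=\sum_{j\in S}x_jx_j^\top$. A *certificate* for the index $i$ is a pair $(P,B)$ of index sets, each of size at most $2D$, such that

$$
x_ix_i^\top\preceq4\,\bigl(Q_P+\eta\,Q_B+\varepsilon^2I\bigr). \tag{5}
$$

The configuration is *chained* if the indices can be ordered, with $1$ first, so that every $i\ne1$ has a certificate whose set $P$ precedes $i$. No order is imposed on $B$.

Suppose a linear map sends $x_1$ near the origin and some other point far away. The first far point in the order is controlled by its predecessors. Up to the terms in $\eta$ and $\varepsilon$, those predecessors cannot all be very close to the origin. Lemma A.2 shows that freezing $O(D^2\log(D/\eta))$ copies at a time keeps the configuration chained for any number of steps.

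## 4 Theoretical Results

We address three questions. The proofs are in Appendix A.

1. How concentrated can the output of a linear layer be (Theorem 4.1)?
2. Which laws are out of reach at a given width (Theorem 4.2)?
3. What width is enough, and when is that width optimal (Theorems 4.3 and 4.4)?

**Standing assumptions.** Layers are those of Section 2.1. No ellipticity, commutativity or uniform coefficient bound is assumed. The restrictions on the initial state and the readout are needed: a two-point initial state gives a coin at width one, and so does the sign of a Gaussian.

**Theorem 4.1 (Anti-concentration).** *Let $Y$ be the output of a linear layer of width $d$, and put $D=d+1$. Let $a\in\mathbb R^p$, $r>0$ and $\eta\in(0,1]$, and write $\rho=|Y-a|/r$. Then*

$$
\mathbb P(\rho\le1)\,\mathbb P(\rho>1)\le224\,D^2\log_2\!\Bigl(1+\frac{2D}{\eta}\Bigr)\;\mathbb E\Bigl[\rho^2\mathbf 1_{\{\rho\le1\}}+\min(1,\eta\rho^2)\Bigr]. \tag{6}
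$$

An atom at $a$ contributes to the left side of Eq. (6) and not to the right side. The second term in the expectation can be made small at only a logarithmic cost. These two facts drive the next result.

**Theorem 4.2 (Fixed width is not universal).** *Let $\mu\in\mathcal P_2(\mathbb R^p)$ not be a point mass, and let $d\ge2$.*

*(a) If the support of $\mu$ has an isolated point, then $e_d(\mu)\ge c_\mu/(d\sqrt{\log d})$.*

*(b) If $\mu$ has an atom, then $e_d(\mu)>0$. In particular, $\mathfrak L_{d,p}$ is nowhere dense in $(\mathcal P_2(\mathbb R^p),W_2)$.*

*(c) If the support of $\mu$ is compact and disconnected, then $e_d(\mu)\ge e^{-C_\mu d}$.*

*The positive constants $c_\mu$ and $C_\mu$ depend only on $\mu$.*

**Theorem 4.3 (Polynomial width suffices).** *There is an absolute constant $C$ such that $e_d(\mu)\le\delta$ for every law $\mu$ on $[0,1]^p$, every $\delta\in(0,1)$ and every $d\ge Cp^3\delta^{-2}$. For $p=1$, constant block-diagonal coefficients with $2\times2$ blocks suffice.*

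The exponent of $\delta$ does not depend on $p$. For $p\ge2$ our construction pays for this in time rather than width: its coefficients are dense and switch a number of times that is exponential in $p$.

Say that a layer is *$\kappa$-conditioned*, for $\kappa\ge2$, if its form (2) with $a=0$ satisfies

$$
|z|\le\kappa,\qquad \|U\|_F\le\kappa,\qquad \mathbb E\sup_{t\le T}\bigl(\|\Phi_t\|^2+\|\Phi_t^{-1}\|^2\bigr)\le\kappa^2 .
$$

**Theorem 4.4 (Sharp rate under polynomial conditioning).** *The scalar output of a $\kappa$-conditioned layer of width $d$ satisfies*

$$
W_2\bigl(\mathcal L(Y),\mu_\star\bigr)\ge\frac{c}{\sqrt{d\log(d\kappa)}} .
$$

*For $d\ge2$, every law on $[0,1]$ is within $C/\sqrt d$ of the output law of a $d$-conditioned layer of width at most $d$. Both constants are absolute.*

**Corollary 4.5 (Separation by four quotes).** *If a linear layer of width $d\ge2$ matches each quote in Eq. (3) within $\delta$, then $\delta\ge c/(d^2\log d)$ for an absolute constant $c>0$. A two-layer gated SLiSDE of width two matches them within any $\delta>0$.*

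## 5 Conclusion

Gates change what a linear stochastic model of a given width can generate. Without them, and with an affine readout, approximating a coin within $\delta$ in $W_2$ takes width at least of order $\delta^{-1}/\sqrt{\log(1/\delta)}$. Dense matrices, large coefficients and arbitrary time dependence do not remove this cost. Width of order $\delta^{-2}$ is enough for any law on the unit cube of a fixed dimension.

**Future work.** We have not determined the exponent for unrestricted layers. The lower rate $d^{-1}$ and the upper rate $d^{-1/2}$ differ by a square, and Theorem 4.4 closes this gap only under a conditioning assumption. We expect $d^{-1/2}$ to be correct in general. We also do not know the true rate for smooth targets with disconnected support.

## Appendix A Theoretical Results: Auxiliary Results and Proofs

Appendix A.1 contains the deterministic part of the argument, and Appendix A.2 the properties of the coupling. The remaining subsections prove the results of Section 4 in order.

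**Notation.** The symbol $\preceq$ is the positive semidefinite order. For $Q\succ0$ we use

$$
xx^\top\preceq\lambda Q\iff x^\top Q^{-1}x\le\lambda,\qquad \det(Q\pm xx^\top)=(1\pm x^\top Q^{-1}x)\det Q .
$$

We write $\psi(\rho)=\rho^2\mathbf 1_{\{\rho\le1\}}+\min(1,\eta\rho^2)$. Constants $c$ and $C$ may change from line to line.

### A.1 Keeping a configuration chained

**Lemma A.1 (Exchange).** *Let $R\succ0$, $|S|\le2D$ and $i\notin S$. Put $\ell=x_i^\top(R+Q_S)^{-1}x_i$. There is $S'\subset S\cup\{i\}$ with $|S'|\le2D$ and*

$$
\det(R+Q_{S'})\ge\tfrac12(1+\ell)\det(R+Q_S).
$$

*Proof.* Adding $i$ multiplies the determinant by $1+\ell$, which suffices if $|S|<2D$. Otherwise let $Q=R+Q_{S\cup\{i\}}$. The $2D+1$ numbers $x_j^\top Q^{-1}x_j$, for $j\in S\cup\{i\}$, have sum $\operatorname{tr}(Q^{-1}(Q-R))\le D$. One of them is below $\frac12$. Removing that index retains at least half of $\det Q$. ∎

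**Lemma A.2 (Freezing).** *Let $M=\lfloor7D^2\log_2(1+2D/\eta)\rfloor$. For every chained configuration $x$ there is a set $J\ni1$ with $|J|\le M$ and the following property. If $x'_j=x_j$ for $j\in J$, and $|x'_i-x_i|\le\varepsilon$ for $i\notin J$, then $x'$ is chained.*

*Proof.* Fix an order and certificates $(P_i,B_i)$ showing that $x$ is chained. Put $L=\log_2(1+2D/\eta)$, so that $L>3/2$.

*Step 1: a set that controls every point.* Let $B$ maximise $\det(\varepsilon^2I+Q_B)$ among sets of size at most $2D$. Then

$$
x_ix_i^\top\preceq Q_B+\varepsilon^2I\qquad\text{for all }i. \tag{7}
$$

This is immediate for $i\in B$. For $i\notin B$ it follows from Lemma A.1 and maximality. Set $R=\eta Q_B+\varepsilon^2I$. Since $\eta\le1$, Eq. (7) gives $x_ix_i^\top\preceq R/\eta$ for all $i$.

*Step 2: essential indices.* Start with $\mathcal E=\{1\}$ and go through the remaining indices in order. Add $i$ to $\mathcal E$ if no subset $P$ of the current $\mathcal E$, with $|P|\le2D$, satisfies $x_ix_i^\top\preceq4(Q_P+R)$.

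Consider the potential

$$
v=\max\{\det(R+Q_P):P\subset\mathcal E,\ |P|\le2D\}.
$$

When $i$ is added, it has $\ell>4$ relative to a maximising $P$. By Lemma A.1, $v$ at least doubles. By Step 1, we always have $\det R\le v\le(1+2D/\eta)^D\det R$. Hence $|\mathcal E|-1\le DL$.

*Step 3: the frozen set.* Put

$$
J=\mathcal E\cup B\cup\bigcup_{i\in\mathcal E\setminus\{1\}}(P_i\cup B_i).
$$

Then $|J|\le1+2D+(1+4D)DL\le7D^2L$.

*Step 4: certificates after the move.* List the indices of $J$ in their old order, followed by all other indices. There are three cases.

- If $i\in\mathcal E\setminus\{1\}$, its old certificate remains valid, because $i$, $P_i$ and $B_i$ all lie in $J$.
- If $i\in J\setminus\mathcal E$, Step 2 provides a certificate $(P,B)$ with $P\subset\mathcal E$ preceding $i$. All the points involved are frozen.
- If $i\notin J$, Eq. (7) gives $x'_ix_i'^\top\preceq2x_ix_i^\top+2\varepsilon^2I\preceq4(Q_B+\varepsilon^2I)$. Thus $(B,\varnothing)$ is a certificate, and $B\subset J$ precedes $i$. ∎

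The old certificates of the indices in $J\setminus\mathcal E$ are replaced rather than stored. This is why neither the constant $4$ nor the size of $J$ deteriorates when the lemma is iterated.

### A.2 Properties of the coupling

**Lemma A.3.** *Run the coupling of Section 3.1 with $n=4M$ copies and any rule such that $|J_k|\le M$ for all $k$.*

*(a) Each sequence $(Z^i_k)_k$ has the law of $(\Phi_{t_k}z)_k$.*

*(b) For fixed $M$ and $\varepsilon>0$, the probability that $\max_{i,k}|x_i(k+1)-x_i(k)|>\varepsilon$ tends to zero as $N\to\infty$, uniformly over the rule.*

*(c) Let $F\subset\mathbb R^D$ be a Borel set and $q=\mathbb P(\Phi_Tz\in F)$. Then*

$$
\mathbb P\bigl(Z^1_N\notin F\text{ and }Z^i_N\in F\text{ for some }i\bigr)\ge\tfrac12q(1-q).
$$

*Proof.* Let $\mathcal G_k$ be generated by the matrices with time index less than $k$.

(a) Given $\mathcal G_k$, the matrix applied to copy $i$ has the law of $G^0_k$, whether or not $i\in J_k$.

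(b) We have

$$
x_i(k+1)-x_i(k)=(\Psi_{k+1}^{-1}-\Psi_k^{-1})Z^i_{k+1}+\Psi_k^{-1}(Z^i_{k+1}-Z^i_k).
$$

The sequences $(\Psi_k^{-1})$ and $(Z^i_k)$ are distributed as samples of the fixed continuous processes $\Phi^{-1}$ and $\Phi z$. Their maxima are therefore tight, and their largest increments tend to zero in probability. A union bound over these $n+1$ sequences proves the claim.

(c) Put $H_k(y)=\mathbb P(\Phi_T\Phi_{t_k}^{-1}y\in F)$ and $\Delta^i_k=H_{k+1}(Z^i_{k+1})-H_k(Z^i_k)$. These are martingale differences for $(\mathcal G_k)$. With $\xi_i=\mathbf 1_F(Z^i_N)$,

$$
\xi_i-q=\sum_k\Delta^i_k,\qquad\sum_k\mathbb E(\Delta^i_k)^2=q(1-q).
$$

Given $\mathcal G_k$, the sum $\sum_{i\in J_k}\Delta^i_k$ and the variables $\Delta^i_k$ for $i\notin J_k$ are independent and centred. Applying Cauchy–Schwarz to the frozen sum gives

$$
\mathbb E\Bigl(\sum_i\Delta^i_k\Bigr)^2\le M\sum_i\mathbb E(\Delta^i_k)^2 .
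$$

Summing over $k$, the average $\bar\xi=n^{-1}\sum_i\xi_i$ has variance at most $(M/n)q(1-q)=q(1-q)/4$. Hence $\operatorname{Cov}(\xi_1,\bar\xi)\le q(1-q)/2$. The probability in (c) is at least

$$
\mathbb E[(1-\xi_1)\bar\xi]=q(1-q)-\operatorname{Cov}(\xi_1,\bar\xi)\ge\tfrac12q(1-q).\qquad∎
$$

### A.3 Proof of Theorem 4.1

*Step 1: the rule.* Take $M$ from Lemma A.2, which does not depend on $\varepsilon$, and put $n=4M$. If $x(k)$ is chained, let $J_k$ be the set constructed in that lemma. Otherwise let $J_k=\{1\}$. The construction involves finitely many Borel comparisons, so breaking ties in a fixed way makes the rule measurable.

Initially all points equal $z$, and $(\{1\},\varnothing)$ is a certificate for every index. Let $\Omega_N$ be the event that all steps have length at most $\varepsilon$. By induction, $x(N)$ is chained on $\Omega_N$.

*Step 2: the first far copy.* Put $\rho_i=|Vx_i(N)|/r$ and $q=\mathbb P(\rho>1)$. By Eq. (4) and Lemma A.3(a), each $\rho_i$ has the law of $\rho$. By Lemma A.3(c), the event

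$$
\Gamma=\{\rho_1\le1<\max_i\rho_i\}
$$

has probability at least $q(1-q)/2$.

On $\Gamma\cap\Omega_N$, let $i$ be the first index in the final order with $\rho_i>1$. Then $i\ne1$, so $i$ has a certificate $(P,B)$, and $\rho_j\le1$ for all $j\in P$. Multiply Eq. (5) by $V$ on the left and $V^\top$ on the right, and take traces:

$$
1<\rho_i^2\le4\Bigl(\sum_{j\in P}\rho_j^2+\sum_{j\in B}\eta\rho_j^2+\frac{\varepsilon^2\|V\|_F^2}{r^2}\Bigr).
$$

The right side remains at least $1$ if each summand is truncated at $1$. Therefore

$$
\mathbf 1_{\Gamma\cap\Omega_N}\le4\sum_{j=1}^n\psi(\rho_j)+4\min\bigl(1,\varepsilon^2\|V\|_F^2/r^2\bigr).
$$

*Step 3: limits.* Take expectations, and note that $V$ has the law of $U\Phi_T$. Let $N\to\infty$ using Lemma A.3(b), and then let $\varepsilon\to0$. This gives $\frac12q(1-q)\le16M\,\mathbb E\psi(\rho)$, which implies Eq. (6). ∎

### A.4 Proof of Theorem 4.2

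Here $X$ has law $\mu$, and constants may depend on $\mu$.

*Part (a).* Let $a$ be an isolated point of the support, with mass $w\in(0,1)$. Choose $r>0$ so that the rest of the support is at distance at least $2r$ from $a$. Suppose that a layer and a coupling satisfy

$$
\|Y-X\|_{L^2}\le\delta:=\frac{c_0}{d\sqrt{\log d}},
$$

where $c_0$ is small.

If $|Y-a|\le r$, then $|Y-a|\le|Y-X|$. Hence $\mathbb E[\rho^2\mathbf 1_{\{\rho\le1\}}]\le\delta^2/r^2$. The events $\{\rho\le1\}$ and $\{X=a\}$ differ only if $|Y-X|\ge r$. For small $c_0$, the left side of Eq. (6) is thus at least $w(1-w)/2$. Also $\mathbb E\rho^2\le C$. Taking $\eta=\delta^2$ gives

$$
\tfrac12w(1-w)\le Cd^2\delta^2\log(d/\delta)\le Cc_0^2\log(1/c_0).
$$

This is false if $c_0$ is small enough, independently of $d$.

*Part (b).* Let $\mu(\{a\})=w\in(0,1)$ and suppose that $e_d(\mu)=0$. The function $\psi$ is bounded and is continuous except at $1$. So Eq. (6) passes to the limit and holds for $\rho=|X-a|/r$, for all but countably many $r$.

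As $r\downarrow0$, its left side tends to $w(1-w)$. With $\eta=r^3$ we have $\mathbb E\min(1,\eta\rho^2)\le r\,\mathbb E|X-a|^2$. Thus, for almost every small $r$,

$$
\mathbb E\Bigl[\frac{|X-a|^2}{r^2}\mathbf 1_{\{|X-a|\le r\}}\Bigr]\ge\frac{c_d}{\log(1/r)}
$$

with $c_d>0$. Integrate against $dr/r$ near zero. The left side has integral at most $\frac12$ by Tonelli's theorem, while the right side has infinite integral. This contradiction shows that $e_d(\mu)>0$.

Finitely supported laws with at least two atoms are dense in $\mathcal P_2(\mathbb R^p)$, and none of them lies in the closure of $\mathfrak L_{d,p}$. That closure therefore has empty interior.

*Part (c), step 1: a separating polynomial.* Split the support into nonempty compact sets $K_0,K_1$ at distance at least $4s>0$. Let $N_j$ be the closed $s$-neighbourhood of $K_j$, and let $N_0\cup N_1$ lie in the ball of radius $R$ about the origin.

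Let $f_k$ be the convolution of the indicator of the $2s$-neighbourhood of $K_1$ with the density of $\mathcal N(0,I/k)$. Then $|f_k-j|\le Ce^{-ck}$ on $N_j$. The function $f_k$ is entire, with $|f_k(\zeta)|\le e^{k|\operatorname{Im}\zeta|^2/2}$.

For $|y|\le R$, apply Cauchy's estimate to $t\mapsto f_k(ty)$ on $|t|\le2$. The Taylor polynomial of $f_k$ of degree $l$ then has error at most $e^{2kR^2}2^{-l}$ at $y$. Take $l$ to be a large multiple of $k$ and relabel. We obtain polynomials $g_k$ of degree at most $k$ with

$$
|g_k-j|\le Ce^{-\gamma k}\quad\text{on }N_j,\qquad j=0,1,
$$

for some $\gamma>0$.

*Part (c), step 2: application of the inequality.* Suppose that $\|Y-X\|_{L^2}\le\delta$. We may assume that $\delta$ is below a small constant. By Remark 2.1, $g_k(Y)$ is the output of a layer of width at most $\binom{d+k}{d}$. Apply Theorem 4.1 to it, with $a=0$, $r=\frac12$ and $\eta=e^{-\gamma k}$.

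Outside an event of probability at most $\delta^2/s^2$, the point $Y$ lies in $N_j$ whenever $X\in K_j$. For large $k$, the left side of Eq. (6) is therefore at least a constant $c_1>0$, and $\mathbb E\psi(\rho)\le C(e^{-\gamma k}+\delta^2)$.

Take $k=\lambda d$ with $\lambda$ a large integer. Since $\binom{d+k}{d}\le(2e\lambda)^d$ and the logarithm in Eq. (6) is at most $C\lambda d$, we get

$$
c_1\le(C\lambda^3)^d\bigl(e^{-\gamma\lambda d}+\delta^2\bigr).
$$

Fix $\lambda$ so that $C\lambda^3e^{-\gamma\lambda}\le c_1/2$. Then $\delta^2\ge\frac12c_1(C\lambda^3)^{-d}$, as required. ∎

### A.5 Proof of Theorem 4.3

*Step 1: scalar laws.* Let $g:[0,1)\to[0,1]$ be monotone. Its Fourier coefficients satisfy $|\hat g(k)|\le C/|k|$. Its Fejér mean $g_K$ of degree $K$ takes values in $[0,1]$, and Parseval's identity gives

$$
\|g-g_K\|_{L^2}^2\le C\sum_{k\ge1}\frac{\min(1,k/K)^2}{k^2}\le\frac CK. \tag{8}
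$$

The pair $(\cos2\pi k\lambda W_t,\ \sin2\pi k\lambda W_t)$ solves a two-dimensional linear SDE with constant coefficients, whose flow is a rotation. Thus $g_K(\lambda W_T)$ is the output of a layer with $K$ such blocks. As $\lambda\to\infty$, the law of $\lambda W_T$ modulo $1$ tends to the uniform law. Taking $g$ to be the quantile function of $\mu$ proves the case $p=1$.

*Step 2: a tree of soft coins.* Bisect $[0,1]^p$ repeatedly, cycling through the coordinates. A cell of depth $j$ has diameter at most $h_j=\sqrt p\,2^{-\lfloor j/p\rfloor}$, and $\sum_jh_j\le2p^{3/2}$. Stop at depth $H=p\lceil\log_2(2\sqrt p/\delta)\rceil$, where $h_H\le\delta/2$.

For each internal cell $v$, let $\pi_v$ be the conditional $\mu$-probability of its first child, chosen arbitrarily if $\mu(v)=0$. Take independent uniform variables $\The_v$, written $\Theta_v$ below, and put $\xi_v=\mathbf 1_{\{\Theta_v<\pi_v\}}$. Descend the tree, choosing the first child when $\xi_v=1$, and let $X$ be the centre of the leaf reached. Then $W_2(\mathcal L(X),\mu)\le\delta/2$.

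Let $\tilde\xi_v\in[0,1]$ be the degree-$K$ Fejér mean of $\mathbf 1_{[0,\pi_v)}$, evaluated at $\Theta_v$. Send a unit mass down the tree, splitting it at $v$ in the proportions $\tilde\xi_v$ and $1-\tilde\xi_v$. Let $\tilde X$ be the resulting weighted average of the leaf centres.

Let $v_j$ be the depth-$j$ cell on the branch of $X$. The mass leaving this branch at $v_j$ is at most $|\tilde\xi_{v_j}-\xi_{v_j}|$, and it ends inside $v_j$. Conditionally on $v_j=v$, the variable $\Theta_v$ is still uniform. By Eq. (8),

$$
\|\tilde X-X\|_{L^2}\le\sum_{j<H}h_j\,\|\tilde\xi_{v_j}-\xi_{v_j}\|_{L^2}\le Cp^{3/2}K^{-1/2}.
$$

This is at most $\delta/4$ for some $K=O(p^3\delta^{-2})$.

*Step 3: evaluation in small width.* Use registers $m_0,\dots,m_H$, a workspace of $K$ coordinate pairs, and an accumulator in $\mathbb R^p$. Initially $m_0=1$ and everything else is zero. Starting at the root, visit a cell $v$ of depth $j$, whose mass is held in $m_j$, as follows.

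- If $v$ is a leaf, add $m_j$ times its centre to the accumulator.
- Otherwise, set every workspace pair to $(m_j,0)$ and rotate the $k$-th pair by $2\pi k\Theta_v$. Now $m_j\tilde\xi_v$ is a linear function of the state. Store it in $m_{j+1}$, subtract it from $m_j$, and visit the first child. Then copy $m_j$ to $m_{j+1}$ and visit the second child.

At the end the accumulator equals $\tilde X$.

The rotations are realised as in Step 1, on disjoint time intervals, with angles arbitrarily close to uniform in law. Every other operation is a deterministic linear map. Append one unused coordinate that these maps send to zero. They are then singular, and Remark 2.2 realises them with arbitrary accuracy. There are finitely many operations and the output is continuous in their matrices, so the output laws converge in $W_2$ to $\mathcal L(\tilde X)$. The width is $p+H+2K+2=O(p^3\delta^{-2})$. ∎

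### A.6 Proof of Theorem 4.4

*Step 1: upper bound.* In Step 1 of Appendix A.5, take $K=\lfloor d/2\rfloor$. The flow is orthogonal, $|z|^2=K+1$, and $\|U\|_F^2\le2$ by Parseval's identity. The layer is therefore $d$-conditioned.

*Step 2: a rule that never releases a copy.* Set

$$
M=\lceil C_0D\log(D\kappa)\rceil,\qquad n=4M,\qquad\varepsilon=\frac1{100\kappa^2},\qquad R=100n\kappa^3,
$$

where $C_0$ is a large absolute constant. Start with $J=\{1\}$. Before each step, go through the free copies and add $i$ to $J$ if $x_ix_i^\top\not\preceq Q_J+\varepsilon^2I$ and $|J|<M$.

By Cauchy–Schwarz and Lemma A.3(a), $\mathbb E\max_k|x_i(k)|\le\kappa^3$. With probability at least $0.99$, all points therefore stay in the ball of radius $R$. Each addition to $J$ at least doubles $\det(Q_J+\varepsilon^2I)$. On this event, for $C_0$ large enough,

$$
|J|-1\le D\log_2(1+MR^2/\varepsilon^2)<M-1,
$$

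so the cap on $|J|$ is never reached.

Suppose also that all steps have length at most $\varepsilon$. Order the indices by their entry into $J$, with the free ones last. Just before its last move, each $i\ne1$ satisfied $x_ix_i^\top\preceq Q_J+\varepsilon^2I$ for the set $J$ of that moment. As in Step 4 of Lemma A.2, the final configuration satisfies $x_ix_i^\top\preceq4(Q_P+\varepsilon^2I)$, where $P$ is the set of predecessors of $i$.

*Step 3: conclusion.* Let $\delta=W_2(\mathcal L(Y),\mu_\star)$. We may assume that $\delta\le\frac14$. Take $a=0$ and $r=\frac12$. As in the proof of Theorem 4.2(a),

$$
q=\mathbb P(\rho>1)\in[\tfrac14,\tfrac34],\qquad\mathbb E[\rho^2\mathbf 1_{\{\rho\le1\}}]\le4\delta^2 .
$$

Repeat Step 2 of Appendix A.3 without the term in $\eta$, and let $N\to\infty$. Since $\mathbb E\|V\|_F^2\le\kappa^4$,

$$
\tfrac3{32}-0.01\le16n\delta^2+16\varepsilon^2\kappa^4=64M\delta^2+0.0016 .
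$$

Hence $\delta^2\ge c/M$. ∎

### A.7 Proof of Corollary 4.5

For real $y$,

$$
\operatorname{dist}(y,\{0,1\})=(-y)_++y_+-2(y-\tfrac12)_++2(y-1)_+ .
$$

Suppose that all four errors are at most $\delta=c_0/(d^2\log d)$, and put $X=\mathbf 1_{\{Y>1/2\}}$. The identity and Eq. (3) give

$$
\mathbb E|Y-X|\le6\delta,\qquad|\mathbb EY-\tfrac12|\le2\delta,\qquad\mathbb E|Y|\le\tfrac12+2\delta .
$$

Thus $|\mathbb P(Y>\frac12)-\frac12|\le8\delta$ and $\mathbb P(Y<-\frac12)\le12\delta$.

Apply Theorem 4.1 with $a=0$, $r=\frac12$ and $\eta=\delta^2$. For small $c_0$ its left side is at least $\frac18$. Moreover

$$
\psi(\rho)\le2|Y-X|+2\delta|Y|,
$$

so $\mathbb E\psi(\rho)\le C\delta$. It follows that $\frac18\le Cd^2\delta\log(d/\delta)\le Cc_0\log(1/c_0)$, which is false for a small absolute constant $c_0$.

For the second assertion we use the construction in the proof of Theorem 5.3 of Piatti, Iannucci and Cass (2026). Starting from a scalar initial state, it approximates any law with $k$ atoms arbitrarily well in $W_2$, using one ungated and one gated layer of width $k$. Take $k=2$. The four payoffs are $1$-Lipschitz, so their expectations converge to the quotes. ∎
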